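\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,bm}
\usepackage[square,sort,comma,numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords:}} #1}
\newcommand{\tb}{\bm{\tilde\beta}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\mh}{\widehat{\mathbf{m}}}
\newcommand{\vh}{\widehat{\mathbf{v}}}
\newcommand{\bh}{\widehat{\mathbf{b}}}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{A short proof that $B$-tuning in ridge logistic regression always shrinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the data in a logistic regression are separated, the usual ways of tuning ridge regression (RR) may select a penalty of zero, and the coefficients then cannot be estimated. \v{S}inkovec, Geroldinger, Heinze and Blagus proved that this never happens with $B$-tuning, which minimizes a weighted plug-in estimate of the mean squared error (MSE). Their proof follows Theobald in factorizing the difference of two MSE matrices. We give a proof by a single chain of two inequalities, in which that difference is never computed and nothing is differentiated. For a small penalty, the Cauchy--Schwarz inequality bounds the MSE matrix by the inverse of the penalized information. This is smaller than the inverse of the unpenalized information, which is the MSE matrix at zero. The same bound yields an explicit positive lower limit for the tuned penalty that is valid for all weight matrices.
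\end{abstract}
\keywords{Logistic regression; Separation; Ridge regression; Tuning; Mean squared error; Cauchy--Schwarz inequality.}

\section{Introduction}

Logistic regression is the standard model for relating a binary outcome to covariates, and its coefficients are commonly fitted by maximum likelihood (ML). In small or sparse data sets, however, a linear combination of the covariates may split the events from the non-events. Under this condition, known as \textit{separation}, there is no finite ML estimate \citep{Albert}. Firth's correction (FC) \citep{Firth} restores finite estimates and needs no tuning \citep{Heinze}.

Ridge regression (RR) \citep{Cessie} is another remedy, provided that its tuning parameter is positive. \v{S}inkovec et al.\ \citep{Sinkovec} showed that cross-validation does not guarantee this. They proposed $B$-tuning, in which a finite preliminary estimate, e.g.\ from FC, is inserted into an approximation of the mean squared error (MSE) matrix of the coefficients. Their Theorem 1 states that the resulting criterion selects a positive penalty, however the coefficients are weighted.

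Results of this type have two classical proofs, both from the linear model. Hoerl and Kennard \citep{Hoerl} differentiated the unweighted MSE with respect to the penalty. Theobald \citep{Theobald} allowed general weights by factorizing the difference between the unpenalized and the penalized MSE matrices, and this is the argument used in \citep{Sinkovec}. Related comparisons of RR with ML are available for logistic regression \citep{Blagus} and for general likelihood models \citep{Iwasawa}.

Here we instead place the inverse of the penalized information between the two MSE matrices. That this inverse bounds the MSE over a ball of coefficients is a known fact. It goes back to minimax linear estimation \citep{Kuks}, and it appears in Gaussian process regression as the worst-case interpretation of the posterior variance; see \citep[Section 3.4]{Kanagawa} and, closest to the form used here, \citep[Proposition 1]{Vakili}. Our contribution is the observation that this bound, which we prove in passing, gives the theorem at once and also keeps the tuned penalty an explicit distance away from zero.

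The next section defines the criterion and states the results. We then work through a completely separated data set and compare our argument with the earlier ones. Additional file 1 contains the proofs, which rely on no cited result.

\section{Methods}

Consider binary outcomes $y_i$ with covariate vectors $x_i=(1,x_{i1},\ldots,x_{iK})^T$, $i=1,\ldots,N$, and event probabilities $\pi_i=1/(1+\exp(-x_i^T\bm\beta))$, where $\bm\beta=(\beta_0,\ldots,\beta_K)^T$. The Fisher information is
$$I(\bm\beta)=\sum_{i=1}^N\pi_i(1-\pi_i)\,x_ix_i^T .$$
We assume that the design matrix has full column rank. This is implicit in \citep{Sinkovec}, since otherwise the criterion below is undefined at zero. For finite $\bm\beta$ every weight $\pi_i(1-\pi_i)$ is positive, so $I(\bm\beta)$ is positive definite whether or not the data are separated.

\subsection{Ridge regression and $B$-tuning}

Let $\tb$ be a finite preliminary estimate of $\bm\beta$, put $\F=I(\tb)$, and write $\I$ for the identity matrix. For a tuning parameter $\lambda\ge0$, the plug-in bias and variance of RR are defined as \citep{Cessie,Sinkovec}
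$$\bh(\lambda)=-\lambda(\F+\lambda\I)^{-1}\tb,\qquad
\vh(\lambda)=(\F+\lambda\I)^{-1}\F(\F+\lambda\I)^{-1}.$$
The estimated MSE matrix is
\begin{equation}\label{mse}
\mh(\lambda)=\vh(\lambda)+\bh(\lambda)\bh(\lambda)^T ,
\end{equation}
and in particular $\mh(0)=\F^{-1}$. Given a positive semi-definite weight matrix $\B$, $B$-tuning minimizes
$$f(\lambda)=\trace\bigl(\B\,\mh(\lambda)\bigr).$$

Following the convention in Additional file 1 of \citep{Sinkovec}, full shrinkage, $\lambda=\infty$, counts as a possible minimizer. As $\lambda\to\infty$ we have $\vh(\lambda)\to\mathbf 0$ and $\bh(\lambda)\to-\tb$. Hence, with $f(\infty)=\tb^T\B\tb$, the criterion is continuous on the compact interval $[0,\infty]$ and attains its minimum there. The convention cannot be dropped for general $\B$, as Section \ref{example} shows.

\subsection{Positivity of the tuned penalty}

The following is Theorem 1 of \citep{Sinkovec}.

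\begin{theorem}\label{main}
Suppose that $\tb^T\tb<\infty$, and let $\B$ be any non-zero positive semi-definite matrix. Then $f$ attains its minimum at some $\lambda>0$, and $\lambda=0$ is not a minimizer.
\end{theorem}

The whole argument is that, as quadratic forms,
\begin{equation}\label{idea}
\mh(\lambda)\;\le\;(\F+\lambda\I)^{-1}\;<\;\F^{-1}=\mh(0)
\qquad\text{if }\lambda>0\text{ and }\lambda\,\tb^T\tb\le1 .
\end{equation}
In Bayesian terms, the middle matrix is the approximate posterior covariance under normal priors with variance $1/\lambda$. It bounds the MSE once that variance is at least $\tb^T\tb$, and it lies below $\F^{-1}$ because the prior adds information.

Theorem \ref{main} leaves open how close to zero the tuned penalty can be and whether it is finite. The next result addresses both questions. It is not needed for the theorem.

\begin{proposition}\label{location}
In the setting of Theorem \ref{main} let $\tb\ne0$, put $\lambda_0=1/(\tb^T\tb)$, and let $d$ be the smallest eigenvalue of $\F$. Then every minimizer $\lambda^*$ of $f$ satisfies
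\begin{itemize}
\item[1.] $\lambda^*\ge\sqrt{d^2+d\lambda_0}-d>0$;
\item[2.] $\lambda^*<\infty$ if $\tb^T\B\F\tb>0$, and in particular if $\B=\I$.
\end{itemize}
\end{proposition}

\section{Example}
\label{example}

Take $K=2$ and four observations, one at each point $(x_{i1},x_{i2})=(\pm1,\pm1)$, with $y_i=1$ exactly when $x_{i1}=1$. These data are completely separated. For $\tb=(0,c,0)^T$ with $c>0$ the four weights $\pi_i(1-\pi_i)$ coincide, so $\F=d\,\I$ with $d=4e^c/(1+e^c)^2$. All leverages equal $h_i=3/4$. The value $c=\log(11/3)$ solves the FC score equations, because it makes each modified residual $y_i-\pi_i+h_i(1/2-\pi_i)$ vanish.

Writing $B_{11}$ for the diagonal entry of $\B$ that belongs to $\beta_1$, we obtain
$$f(\lambda)=\frac{d\trace(\B)+\lambda^2c^2B_{11}}{(d+\lambda)^2},\qquad
f'(\lambda)=\frac{2d\,\bigl(\lambda c^2B_{11}-\trace(\B)\bigr)}{(d+\lambda)^3}.$$
Equal weights, $\B=\I$, give $\lambda^*=3/c^2$. Weighting only $\beta_1$, i.e.\ $\B=\mathrm{diag}(0,1,0)$, gives $\lambda^*=1/c^2=\lambda_0$ and $f(\lambda_0)=1/(d+\lambda_0)$, so the first bound in (\ref{idea}) is attained in this direction. Weighting only $\beta_2$ gives the strictly decreasing criterion $d/(d+\lambda)^2$, and $\lambda^*=\infty$. Thus Theorem \ref{main} would be false if the minimizer were required to be finite.

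\section{Discussion}

The proof in \citep{Sinkovec} first invokes a theorem of Theobald \citep{Theobald} to pass from the criterion to matrices. Its central step is the identity
$$\mh(0)-\mh(\lambda)=\lambda(\F+\lambda\I)^{-1}\bigl[2\I+\lambda\F^{-1}-\lambda\tb\tb^T\bigr](\F+\lambda\I)^{-1},$$
which is verified by bringing $\F^{-1}$ into the same sandwich form as $\mh(\lambda)$, expanding and collecting terms. One term of the bracket is then discarded, and the eigenvalues of the remainder are determined.

Our proof removes this central step. Rather than adapting $\F^{-1}$ to the sandwich, we enlarge the middle factor $\F+\lambda^2\tb\tb^T$ of $\mh(\lambda)$ to $\F+\lambda\I$, so that it cancels against an outer factor. What remains is the scalar inequality $1/(t+\lambda)<1/t$. The other two steps have elementary counterparts: the Cauchy--Schwarz inequality takes the place of the eigenvalue computation, and a summation takes the place of Theobald's theorem. The exact identity does certify an improvement over $\lambda=0$ on the longer range $0<\lambda<2\lambda_0$, but that range is not part of Theorem \ref{main}.

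The method of Hoerl and Kennard \citep{Hoerl} can also be adapted to general $\B$. One differentiates the matrix inverse and the products in (\ref{mse}), finds $f'(0)=-2\trace(\F^{-1}\B\F^{-1})$, and checks that this number is negative. That route is short too, but it requires matrix calculus, and the sign of $f'(0)$ only gives an improvement somewhere near zero. The chain (\ref{idea}) needs neither a derivative nor an expansion, and it exhibits an improving penalty together with a bound on the criterion there. This bound is what allows all smaller penalties below an explicit threshold to be excluded in Proposition \ref{location}.

As in \citep{Sinkovec}, these results concern the plug-in criterion (\ref{mse}). They make no statement about the exact finite-sample MSE of the tuned estimator.

\section{Conclusions}

$B$-tuning cannot select a penalty of zero because, for small penalties, the inverse penalized information lies between the estimated MSE matrices of RR and ML. For equal weights, the choice used in the simulations of \citep{Sinkovec}, any finite non-zero preliminary estimate leads to a penalty that is both positive and finite.

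\bigskip
\begin{flushleft}
\textbf{\LARGE Additional file 1: Proofs}
\end{flushleft}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proof of Theorem \ref{main}}

Choose $\lambda>0$ with $\lambda\,\tb^T\tb\le1$. For any vector $u\ne0$ and $w=(\F+\lambda\I)^{-1}u$,
\begin{equation}\label{chain}
u^T\mh(\lambda)u
=w^T\F w+\lambda^2(\tb^Tw)^2
\le w^T(\F+\lambda\I)w
=u^T(\F+\lambda\I)^{-1}u
<u^T\F^{-1}u .
\end{equation}
The first inequality is Cauchy--Schwarz, $(\tb^Tw)^2\le(\tb^T\tb)(w^Tw)$. The second holds because $1/(t+\lambda)<1/t$ for each eigenvalue $t>0$ of the symmetric matrix $\F$. Being non-zero and positive semi-definite, $\B$ is a non-empty sum of matrices $uu^T$ with $u\ne0$. Summing (\ref{chain}) over these vectors gives $f(\lambda)<f(0)$, so the minimum of $f$ on $[0,\infty]$ is attained only at positive values. \qed

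\section{Proof of Proposition \ref{location}}

For claim 1, let $0\le\lambda<\sqrt{d^2+d\lambda_0}-d$, so that $2\lambda+\lambda^2/d<\lambda_0$. Every eigenvalue $t\ge d$ of $\F$ then satisfies
$$\frac{t}{(t+\lambda)^2}=\frac1{t+2\lambda+\lambda^2/t}>\frac1{t+\lambda_0}.$$
Consequently, for $u\ne0$,
$$u^T\mh(\lambda)u\;\ge\;u^T\vh(\lambda)u\;>\;u^T(\F+\lambda_0\I)^{-1}u\;\ge\;u^T\mh(\lambda_0)u,$$
where the last step is (\ref{chain}) at $\lambda_0$. Summing as before gives $f(\lambda)>f(\lambda_0)$, so $\lambda$ is not a minimizer.

For claim 2, as $\lambda\to\infty$ we have $\lambda(\F+\lambda\I)^{-1}=\I-\F/\lambda+O(\lambda^{-2})$ and $\vh(\lambda)=O(\lambda^{-2})$. Therefore
$$f(\lambda)=f(\infty)-\frac{2}{\lambda}\,\tb^T\B\F\tb+O(\lambda^{-2}),$$
which is less than $f(\infty)$ for large $\lambda$ whenever $\tb^T\B\F\tb>0$. For $\B=\I$ this condition holds because $\F$ is positive definite and $\tb\ne0$. \qed

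\end{document}
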